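\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\endpf{{\ \hfill\hbox{\vrule width1.0ex height1.0ex}\parfillskip 0pt\par}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\endpf\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{The price of commitment in an exhaustive L\'evy storage process: sharp asymptotics for $k$ revisions of the output rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a storage process fed by a subordinator with mean rate $\rho$ and finite positive variance. Each cycle consists of an off period and an on period which lasts until the store is empty. The output rate is selected from $[0,r]$, where $\rho<r<\infty$, and may be revised at most $k$ times in each on period. There is a setup cost, a holding cost $h$ and a strictly convex capacity cost $c$ with $c''(\rho)>0$. We prove that for each fixed $k$, as $h\downarrow0$, the minimal steady-state cost is
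\[
c(\rho)+(G_k+o(1))\,h^{(2k+1)/(3k+2)}
\]
with an explicit constant $G_k$. Every additional revision thus improves the exponent, which rises from $1/2$ under full commitment towards the value $2/3$ of unrestricted control. When $k$ may depend on $h$, the excess over $c(\rho)$ is asymptotically the same as under unrestricted control if and only if $k/\log(1/h)\to\infty$. It is of larger order if and only if $k/\log(1/h)\to0$.
\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60K25, 90B22, 93E20.

\section{Introduction}
Jacobovic and Kella \cite{JK} study a storage process with subordinator input whose operator sets the output rate once per cycle. Work accumulates during an off period, a rate is then chosen, and the operator is committed to it until the store is empty. They find the best such rate. This paper asks how much is lost through the commitment, and how much of the loss is recovered by an operator who may intervene once, twice, or $k$ more times before the store empties.

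The capacity cost in \cite{JK} is linear. Since all the work is eventually processed, its long-run average is then the same under every policy. We take a strictly convex capacity cost $c$, such as the power drawn by a processor, with $c''(\rho)>0$ at the mean input rate $\rho$. No policy costs less than $c(\rho)$, and approaching this value requires a large workload. Let $\Delta_k(h)$ be the least excess over $c(\rho)$ when the holding cost is $h$ and $k$ revisions are allowed per on period. The minimization is over the switch-on time, the revision times and the rates, all of which may depend on the whole past. Rates are bounded and may lie on either side of $\rho$. Let $\Delta_\infty(h)$ be the least excess with no limit on revisions. For every subordinator with finite positive variance we prove the following as $h\downarrow0$.
\begin{enumerate}
\item For fixed $k$, $\Delta_k(h)\sim G_kh^{(2k+1)/(3k+2)}$, where $G_k$ is given by a scalar recursion. The exponents are $\frac12,\frac35,\frac58,\frac7{11},\ldots$, whereas $\Delta_\infty(h)$ is of order $h^{2/3}$.
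\item For $k=k(h)$, the ratio $\Delta_k(h)/\Delta_\infty(h)$ tends to one if and only if $k/\log(1/h)\to\infty$. It tends to infinity if and only if $k/\log(1/h)\to0$.
\end{enumerate}

The policies which attain the first result never use a revision to rush through a backlog. Off periods are expensive, because the rate zero is far from $\rho$, so the operator wants to build up a large workload and then drain it slowly. Building it up with a rate just below $\rho$ is cheap, but at a low level this is likely to fail through a return to the origin. The operator therefore climbs a ladder of levels of orders $D^{1/(k+1)},D^{2/(k+1)},\ldots,D$, for a suitable large $D$, and raises the rate at each of them. Only the last rate exceeds $\rho$. The main work is to show that no other use of the revisions does better, even in the constant.

Section \ref{sec:model} defines the model and gives the basic estimates. Section \ref{sec:fixed} treats fixed $k$, for the wider class of capacity costs which leave their tangent at $\rho$ like a power $p>1$. Section \ref{sec:example} evaluates the constants for a queue, and Section \ref{sec:growing} treats growing $k$.

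\subsection{Related literature}
The on/off model with a fixed rate is due to \cite{Kella}. Our case $k=0$ has the policies of \cite{JK}, with the switch-on time optimized as well, and their formula for the mean workload starts our induction. Unrestricted rate control is studied in \cite{Doshi,GH} for queues and in \cite{AHS} for Brownian motion. Models which charge for changes of rate appear in \cite{Tijms,LS}, and \cite{WAT} compares static and dynamic processor speeds.

The two ends of our scale have known counterparts. Berry and Gallager \cite{BG} showed, in discrete time, that coming within $\delta$ of the least average power requires a mean delay of order at least $\delta^{-1/2}$. See \cite{VM,QV} for such tradeoffs in Markovian queues. The closest earlier result is that of Kim and Randhawa \cite{KR}: in a queue of size $n$, static pricing loses order $n^{1/2}$ and dynamic pricing loses order $n^{1/3}$. With $h=1/n$ these correspond to our exponents $1/2$ and $2/3$. They also show that two prices capture most of the benefit. That restricts the number of \emph{values} of the control, but not the number of changes.

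We do not claim the two extreme exponents as new. The reduction of quadratic drift control to an eigenvalue problem, which we use to identify $\Delta_\infty$, is also classical \cite{Holland}. To our knowledge the intermediate exponents, their constants and the logarithmic threshold are new. Hierarchies indexed by a number of adaptations also arise, for statistical reasons, in batched bandits \cite{PRCS} and in pricing with few price changes \cite{CSW}.

\section{Model setup}\label{sec:model}
Let $J$ be a subordinator with respect to a filtration $(\mathcal F_t)$ which satisfies the usual conditions. Denote its L\'evy measure by $\nu$, put $\rho=EJ_1$, and assume that
\[
m\equiv\frac12{\rm Var}(J_1)=\frac12\int_{(0,\infty)}y^2\nu(\dd y)\in(0,\infty)\,.
\]
Fix a maximal rate $r\in(\rho,\infty)$. A \emph{policy} consists of a stopping time $\tau_0$ with $J_{\tau_0}>0$ and a progressively measurable rate $R_t\in[0,r]$ which vanishes for $t<\tau_0$. The workload and the cycle length are
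\[
W_t=J_t-\int_0^tR_s\,\dd s\ \ ,\ \ T=\inf\{t\ge\tau_0:W_t=0\}\,.
\]
We require $ET<\infty$, and cycles are repeated independently. The \emph{drift} of the workload is $\eps_t=\rho-R_t\in I\equiv[\rho-r,\rho]$. A policy is a \emph{$k$-policy} if there are stopping times $\tau_0\le\tau_1\le\dots\le\tau_k\le\tau_{k+1}=T$ such that on each $[\tau_i,\tau_{i+1})$ the rate is constant and $\mathcal F_{\tau_i}$-measurable. The costs are as follows.
\begin{enumerate}
\item Holding a workload $x$ costs $hx$ per unit of time, where $h>0$.
\item A setup cost $K\ge0$ is paid once per cycle.
\item Using the rate $R\in[0,r]$ costs $c(R)=c(\rho)+d(R-\rho)+\varphi(\rho-R)$ per unit of time. Here $d\in\mathbb R$, $\varphi$ is Borel, and for some $p>1$ and $b,b_0,b_1>0$,
\begin{equation}\label{eq:phi}
b_0|\eps|^p\le\varphi(\eps)\le b_1|\eps|^p\ \ \text{on }I\ \ ,\ \ \lim_{\eps\to0}\frac{\varphi(\eps)}{|\eps|^p}=b\,.
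\end{equation}
\end{enumerate}
Every strictly convex $c$ with $c''(\rho)>0$ satisfies \eqref{eq:phi} with $p=2$ and $b=c''(\rho)/2$.

Since $W_T=0$, Wald's identity gives $E\int_0^TR_t\,\dd t=\rho ET$. By the renewal reward theorem, the steady-state cost is therefore $c(\rho)$ plus the \emph{excess}
\[
\frac{K+E\int_0^T[\varphi(\eps_t)+hW_t]\,\dd t}{ET}\,.
\]
Let $\Delta_k(h)$ be the infimum of the excess over $k$-policies, and $\Delta_\infty(h)$ its infimum over all policies. As is usual for ratios \cite{Dinkelbach}, we introduce the \emph{gain}
\begin{equation}\label{eq:gain}
\Gamma(g)=E\int_0^T[g-\varphi(\eps_t)-hW_t]\,\dd t-K\,.
\end{equation}
The excess is smaller than $g$ if and only if $\Gamma(g)>0$.

Unless stated otherwise, limits are taken as $h\downarrow0$ with the other data fixed. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in levels and policies. The letter $C$ denotes positive constants which do not depend on $h$, on levels or on policies, and which may change from line to line.

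Let $\xi$ be a random variable with density $m^{-1}\int(y-z)^+\nu(\dd y)$, $z>0$. By Taylor's formula, the generator under the drift $\eps$ is
\[
\LL_\eps f(x)=\eps f'(x)+\int[f(x+y)-f(x)-yf'(x)]\,\nu(\dd y)=\eps f'(x)+mEf''(x+\xi)\,.
\]
Dynkin's formula holds between stopping times of finite mean, provided that $f''$ is bounded on a half-line containing the path and $f'(W_t)$ is bounded before the terminal time. In particular we have, as in \cite{KW},
\begin{equation}\label{eq:exp}
\LL_\eps(1-e^{-\alpha x})=\alpha e^{-\alpha x}[\eps-\zeta(\alpha)]\ \ ,\ \ \zeta(\alpha)\equiv\int_0^\infty(1-e^{-\alpha z})\,\nu((z,\infty))\,\dd z\,.
\end{equation}
The function $\zeta$ is increasing and concave, with $\zeta(0)=0$ and $\zeta'(0)=m$. Fix $\alpha_0>0$ such that $\zeta'\ge m/2$ on $[0,\alpha_0]$, and let $\bar\eps=\zeta(\alpha_0)$. For $0<\eps\le\bar\eps$ define $\Phi=\Phi(\eps)$ by $\zeta(\Phi)=\eps$. Then $\eps/m\le\Phi\le2\eps/m$, and $\Phi\sim\eps/m$ as $\eps\downarrow0$.

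A \emph{stage} is a part of the cycle, between two stopping times of finite mean, on which the drift equals a constant $\eps$ known at its beginning. When we discuss a stage, we condition on the past at its beginning and measure time from there. We write $x$ for its initial level, $S$ for its length and $Y$ for its final level. Its gain is $E\int_0^S[g-\varphi(\eps)-hW_t]\,\dd t$. Dynkin's formula gives
\begin{equation}\label{eq:stage}
EY=x+\eps ES\ \ ,\ \ \text{and}\ \ Ee^{-\Phi Y}=e^{-\Phi x}\ \text{ if }0<\eps\le\bar\eps\,.
\end{equation}
A stage which runs from $x>0$ until the origin is hit must thus have a negative drift, say $-1/\theta$. For such a stage, Corollary 1 of \cite{JK} gives
\begin{equation}\label{eq:drain}
ES=\theta x\ \ ,\ \ E\int_0^SW_t\,\dd t=\frac{\theta x^2}{2}+m\theta^2x\,.
\end{equation}
The overshoot over a level which is first reached at time $S$ is at most the jump of $J$ at $S$. Hence
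\begin{equation}\label{eq:over}
E(\text{overshoot})^2\le E\sum_{t\le S}(J_t-J_{t-})^2=2mES\,.
\end{equation}

The following lemma limits what a single stage can earn.

\begin{lemma}\label{lem:stage}
If $0<h/g\le\alpha_0$, then every stage with drift $\eps\le\bar\eps$ satisfies
\[
E\int_0^S(g-hW_t)\,\dd t\le\frac{2g^2}{mh}\min\left\{x,\frac gh\right\}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=h/g$, and put $\Phi=0$ if $\eps\le0$. The function
\[
f(y)=\int_0^ye^{-\Phi(y-z)}e^{-\alpha z}\dd z=\frac{e^{-\Phi y}-e^{-\alpha y}}{\alpha-\Phi}
\]
satisfies $0\le f(y)\le\min\{y,1/\alpha\}$. Since $\eps\le\zeta(\Phi)$, with equality when $\Phi>0$, \eqref{eq:exp} gives
\[
\LL_\eps f(y)=-\alpha e^{-\alpha y}\,\frac{\zeta(\alpha)-\eps}{\alpha-\Phi}\le-\frac{m\alpha}{2}e^{-\alpha y}\,.
\]
When $\alpha=\Phi$ the quotients are read as limits. Therefore $E\int_0^Se^{-\alpha W_t}\dd t\le2f(x)/(m\alpha)$. Now use $g-hy\le ge^{-\alpha y}$.
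\end{proof}

\section{Optimization with a fixed number of revisions}\label{sec:fixed}
Let $q=p-1$ and $\kappa=\varphi(\rho)/\rho$. For $i\ge0$ define
\[
\gamma_i=\frac1{1+q+\dots+q^i}\ \ ,\ \ \omega_i=\inf_{u>0}\frac{u^{\gamma_i}}{1-e^{-u}}\,.
\]
Thus $\gamma_0=\omega_0=1$ and $\gamma_{i+1}=\gamma_i/(q+\gamma_i)$. Starting from $A_0=\kappa$, put
\begin{equation}\label{eq:A}
B_i=A_i\omega_im^{\gamma_i}\ \ ,\ \ A_{i+1}=(q+\gamma_i)\left(\frac{B_i}{q}\right)^{1-\gamma_{i+1}}\left(\frac b{\gamma_i}\right)^{\gamma_{i+1}}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:phi} and $0<m<\infty$. Fix $k\ge0$ and write $\gamma=\gamma_k$. Then, with the convention $0^0=1$,
\[
\lim_{h\downarrow0}\frac{\Delta_k(h)}{h^{(2-\gamma)/(3-\gamma)}}=G_k\equiv(3-\gamma)\left[\frac{mA_k}{(2-2\gamma)^{1-\gamma}}\right]^{1/(3-\gamma)}.
\]
For $p=2$ we have $\gamma=1/(k+1)$, and the exponent is $(2k+1)/(3k+2)$.
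\end{theorem}

One may think of $A_iy^{\gamma_i}$ as the cost, per successful attempt, of bringing the workload to a high level $y$ by time $\tau_i$. Indeed, for every $y>0$,
\begin{equation}\label{eq:var}
A_{i+1}y^{\gamma_{i+1}}=\min_{w>0}\left\{B_iw^{-\gamma_i}+bw^qy\right\}=\inf_{t,w>0}\left\{\frac{A_it^{\gamma_i}}{1-e^{-wt/m}}+bw^qy\right\}.
\end{equation}
The first equality is the weighted inequality of arithmetic and geometric means, and the second follows from the definition of $\omega_i$. Elementary calculus also gives, for $G>0$,
\begin{equation}\label{eq:top}
\sup_{t,\theta>0}\frac{\theta t\,(G-t/2-m\theta)}{t^{\gamma}}=\sup_{t>0}\frac{t^{1-\gamma}[(G-t/2)^+]^2}{4m}=A_k\left(\frac G{G_k}\right)^{3-\gamma}.
\end{equation}

The proof uses the scales
\[
D=h^{-1/(3-\gamma)}\ \ ,\ \ H=D^\gamma=hD^3\ \ ,\ \ \ell_i=H^{1/\gamma_i}\ \ (0\le i\le k)\,.
\]
They all tend to infinity, and
\begin{equation}\label{eq:scales}
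\ell_0=H\ \ ,\ \ \ell_k=D\ \ ,\ \ \ell_{i+1}=H\ell_i^q\ \ ,\ \ \ell_i=o(\ell_{i+1})\,.
\end{equation}
Fix $G>0$ and let $g=GhD=Gh^{(2-\gamma)/(3-\gamma)}$. Phase I shows that if $G<G_k$, then for small $h$ no $k$-policy has a positive gain. Phase II shows that if $G>G_k$, then for small $h$ some $k$-policy does. Together they prove Theorem \ref{thm:fixed}.

\subsection*{Phase I: a bound for all policies}
Let $G<G_k$ and put $e_i(x)=H\min\{x/\ell_i,1\}$. We show, by backward induction on $i$, that there are constants $a_i\in(0,A_i)$ and $M_i$ such that for small $h$ every $k$-policy satisfies
\begin{equation}\label{eq:ind}
E\left[\int_{\tau_i}^T[g-\varphi(\eps_t)-hW_t]\,\dd t\,\Big|\,\mathcal F_{\tau_i}\right]\le F_i(W_{\tau_i})\,,
\end{equation}
where $F_i(x)=\min\{a_ix^{\gamma_i},M_ie_i(x)\}$. This suffices. Indeed, $F_0(x)\le a_0x$ with $a_0<\kappa$, and $g\to0$, so that for small $h$
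\[
\Gamma(g)\le(g-\kappa\rho)E\tau_0+a_0EJ_{\tau_0}=(g-\kappa\rho+a_0\rho)E\tau_0\le0\,.
\]

Both sides of \eqref{eq:ind} vanish on $\{\tau_i=T\}$, so let $x=W_{\tau_i}>0$. For $i=k$, \eqref{eq:drain} bounds the left side by
\[
\sup_{\theta>0}\theta x\left(g-\frac{hx}2-hm\theta\right)=\frac{H}{4m}\,\frac xD\left[\left(G-\frac x{2D}\right)^+\right]^2.
\]
This is $O(e_k(x))$. By \eqref{eq:top} it is also at most $a_kx^\gamma$, where $a_k=A_k(G/G_k)^{3-\gamma}<A_k$.

Now assume \eqref{eq:ind} for $i+1$. Write $F=F_{i+1}$ and
\[
s=\frac{M_{i+1}H}{\ell_{i+1}}=M_{i+1}\ell_i^{-q}\,,
\]
so that $s\to0$. Since $H=\ell_i^{\gamma_i}$ and $\gamma_i\le1$,
\begin{equation}\label{eq:harmless}
e_k(x)\le e_{i+1}(x)\le e_i(x)\ \ ,\ \ e_{i+1}(x)\le\left(\frac{\ell_i}{\ell_{i+1}}\right)^{\gamma_i}x^{\gamma_i}=o(1)\,x^{\gamma_i}\,.
\end{equation}
Thus any term $O(e_{i+1}(x))$, in particular $F(x)$, can be absorbed into $F_i(x)$ by enlarging $M_i$ and increasing $a_i$ arbitrarily little.

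Consider the stage $[\tau_i,\tau_{i+1})$, with drift $\eps$. The left side of \eqref{eq:ind} is at most
\begin{equation}\label{eq:split}
E\int_0^S(g-hW_t)\,\dd t+Q\ \ ,\ \ Q\equiv EF(Y)-\varphi(\eps)ES\,.
\end{equation}
The function $F$ is concave and nondecreasing, with slope at most $s$. By Jensen's inequality and \eqref{eq:stage},
\begin{equation}\label{eq:jensen}
Q\le F(x)+[s\eps^+-\varphi(\eps)]ES\,.
\end{equation}
If $\eps>\bar\eps$, then \eqref{eq:split} is at most $F(x)+(g+s\rho-b_0\bar\eps^{\,p})ES\le F(x)$ for small $h$. If $\eps\le\bar\eps$, then the first term of \eqref{eq:split} is $O(e_k(x))$ by Lemma \ref{lem:stage}, and only $Q$ needs to be bounded. If moreover $\varphi(\eps)\ge s\eps^+$, then $Q\le F(x)$ by \eqref{eq:jensen}.

There remains the case
\[
0<\eps\le\bar\eps\ \ ,\ \ \lambda\equiv\varphi(\eps)/\eps<s\,.
\]
Here $b_0\eps^q<M_{i+1}\ell_i^{-q}$, so both $\eps$ and $\Phi$ are $O(1/\ell_i)$. Put $\beta=\max\{\Phi,1/\ell_i\}$. Then $F(y)\le2M_{i+1}H(1-e^{-\beta y})$ and $\zeta(\beta)\ge\eps$. By \eqref{eq:exp},
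\begin{equation}\label{eq:crude}
Q\le EF(Y)\le2M_{i+1}H(1-e^{-\beta x})=O(e_i(x))\,.
\end{equation}
This is one of the two bounds in $F_i$.

For the other bound we may assume $x<\ell_{i+1}$, since otherwise $Q\le M_{i+1}H=M_{i+1}e_{i+1}(x)$. Then $sx=M_{i+1}e_{i+1}(x)$. Let $\vartheta=a_{i+1}/A_{i+1}<1$. As $\eps=O(1/\ell_i)$, \eqref{eq:phi} gives $\lambda\ge\vartheta b\eps^q$ for small $h$. Taking $w=\eps$ in \eqref{eq:var} we obtain, for all $y\ge0$,
\[
F(y)-\lambda y\le\vartheta\left(B_i\eps^{-\gamma_i}+b\eps^qy\right)-\lambda y\le\mu\equiv\vartheta B_i\eps^{-\gamma_i}\,.
\]
Fix $N$ such that $\vartheta<1-e^{-N}$. Considering $\Phi y\ge N$ and $\Phi y<N$ separately, we see that
\[
F(y)-\lambda y\le\min\{\mu,sy\}\le\left(\mu+\frac{sN}\Phi\right)\frac{1-e^{-\Phi y}}{1-e^{-N}}\,.
\]
Both identities of \eqref{eq:stage}, and then the inequality $1-e^{-u}\le\min\{u,u^{\gamma_i}/\omega_i\}$, now give
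\begin{align*}
Q&=E[F(Y)-\lambda Y]+\lambda x\le\left(\mu+\frac{sN}\Phi\right)\frac{1-e^{-\Phi x}}{1-e^{-N}}+sx\\
&\le\frac{\vartheta A_i}{1-e^{-N}}\left(\frac{m\Phi}{\eps}\right)^{\gamma_i}x^{\gamma_i}+O(e_{i+1}(x))\,.
\end{align*}
Since $m\Phi/\eps=1+o(1)$, this together with \eqref{eq:harmless} and \eqref{eq:crude} proves \eqref{eq:ind} for any $a_i$ strictly between $\vartheta A_i/(1-e^{-N})$ and $A_i$.\endpf

\subsection*{Phase II: a ladder policy}
Let $G>G_k$. For positive numbers $t_0,\dots,t_k$ and $w_0,\dots,w_{k-1}$ define
\[
\pi_i=1-e^{-w_it_i/m}\ \ ,\ \ Z_0=\kappa t_0\ \ ,\ \ Z_{i+1}=\frac{Z_i}{\pi_i}+bw_i^qt_{i+1}\,.
\]
By \eqref{eq:var} and induction, the infimum of $Z_i$ for a given $t_i$ is $A_it_i^{\gamma_i}$. By \eqref{eq:top} we can therefore fix these numbers and $\theta>0$, independently of $h$, so that
\begin{equation}\label{eq:choice}
\theta t_k\,(G-t_k/2-m\theta)>Z_k\,.
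\end{equation}
Put $x_i=t_i\ell_i$. These levels increase with $i$ when $h$ is small. The policy is the following.
\begin{enumerate}
\item Stay off until the first time $\tau_0$ at which $W\ge x_0$.
\item For $0\le i<k$, use the rate $\rho-w_i/\ell_i$ from $\tau_i$ until the first time $\tau_{i+1}\ge\tau_i$ at which $W\notin(0,x_{i+1})$.
\item From $\tau_k$, use the rate $\rho+1/(\theta D)$ until the store is empty.
\end{enumerate}
The rates lie in $[0,r]$ for small $h$. Exit times from bounded intervals have finite means, so $ET<\infty$ by \eqref{eq:over} and \eqref{eq:drain}.

Let $P_i=P(\tau_i<T)$, so that $P_0=1$. By \eqref{eq:stage} with $\Phi=\Phi(w_i/\ell_i)$,
\begin{equation}\label{eq:success}
P_{i+1}\ge E\left(1-e^{-\Phi W_{\tau_{i+1}}}\right)=E\left(1-e^{-\Phi W_{\tau_i}}\right)\ge P_i\,(\pi_i+o(1))\,.
\end{equation}
In particular $P_k$ is bounded away from zero. By \eqref{eq:stage} and \eqref{eq:over},
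\begin{equation}\label{eq:times}
\rho E\tau_0\le x_0+\sqrt{2mE\tau_0}\ \ ,\ \ \frac{w_i}{\ell_i}E(\tau_{i+1}-\tau_i)\le x_{i+1}P_{i+1}+\sqrt{2mE\tau_{i+1}}\,.
\end{equation}
It follows that $E\tau_0=O(\ell_0)$ and, inductively, that $E\tau_{i+1}=O(\ell_i\ell_{i+1})$. Hence $E\tau_i=o(\ell_i^2)$ for every $i$. We insert this in \eqref{eq:times} and use \eqref{eq:phi}, \eqref{eq:scales} and \eqref{eq:success} to get
\[
E\int_0^{\tau_k}\varphi(\eps_t)\,\dd t\le H\left[\kappa t_0+\sum_{i<k}bw_i^qt_{i+1}P_{i+1}+o(1)\right]\le H\,[P_kZ_k+o(1)]\,.
\]
The expected holding cost before $\tau_k$ is at most $hx_kE\tau_k=o(H)$, and $K=o(H)$.

By \eqref{eq:over}, the overshoot over $x_k$ has second moment $o(D^2)$. Hence $EW_{\tau_k}^j=D^j(t_k^jP_k+o(1))$ for $j=1,2$. By \eqref{eq:drain}, the expected gain of the last stage is
\[
H\left[P_k\,\theta t_k\,(G-t_k/2-m\theta)+o(1)\right]-O(D^{2-p})\,,
\]
where the final term is its capacity cost. That term is $o(H)$, because $\gamma>1-q=2-p$. Altogether,
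\[
\Gamma(g)\ge HP_k\left[\theta t_k\,(G-t_k/2-m\theta)-Z_k\right]-o(H)\,,
\]
which is positive for small $h$ by \eqref{eq:choice}. This completes the proof of Theorem \ref{thm:fixed}.\endpf

\bigskip
The theorem can be restated as a tradeoff of the kind studied in \cite{BG}.

\begin{corollary}\label{cor:tradeoff}
Let $c(\rho)+\mathcal E_k(w)$ be the infimum of the steady-state capacity and setup cost over the $k$-policies whose mean workload is at most $w$. Under the assumptions of Theorem \ref{thm:fixed}, with $j=2-\gamma_k$,
\[
\mathcal E_k(w)\sim j^j\left(\frac{G_k}{j+1}\right)^{j+1}w^{-j}\ \ ,\ \ w\to\infty\,.
\]
For $p=2$ the order is $w^{-2+1/(k+1)}$.
\end{corollary}

\begin{proof}
Let $n=j/(j+1)$, so that $\Delta_k(h)\sim G_kh^n$. The lower bound follows from $\mathcal E_k(w)\ge\Delta_k(h)-hw$ with $h=(nG_k/w)^{j+1}$. For the upper bound, take policies with excess $\Delta_k(h)+o(h^n)$ and denote their mean workloads by $w_h$. For $0<\delta<1$,
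\[
\Delta_k((1\pm\delta)h)\le\Delta_k(h)\pm\delta hw_h+o(h^n)\,.
\]
Letting $h\downarrow0$ and then $\delta\downarrow0$ gives $hw_h\sim nG_kh^n$. The rest of the excess is therefore asymptotic to $(1-n)G_kh^n$. With $h=((1+\delta)nG_k/w)^{j+1}$ we have $w_h\le w$ for large $w$, and the bound follows as $\delta\downarrow0$.
\end{proof}

\begin{remark}\normalfont
The constant $G_k$ does not depend on $K$. Hence Theorem \ref{thm:fixed} also holds if a fixed fee is charged for each revision, since the fees and the setup cost of a cycle then lie between two constants.
\end{remark}

\begin{remark}\normalfont
Rates below $\rho$ are essential. Suppose that $R_t\ge\rho$ throughout the on period, and let $w$ be the mean workload. Dynkin's formula and \eqref{eq:exp} give
\[
\rho E\tau_0\ge\zeta(\alpha)E\int_0^Te^{-\alpha W_t}\dd t\ge\zeta(\alpha)(1-\alpha w)^+ET\,.
\]
The excess is thus at least $\kappa\zeta(\alpha)(1-\alpha w)^++hw$. With $\alpha=\sqrt h$ this is at least $\sqrt h/C$ for small $h$, however many revisions are made.
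\end{remark}

\section{A queueing example}\label{sec:example}
For $p=2$, the recursion \eqref{eq:A} gives
\[
G_0=2(\kappa m)^{1/2}\ \ ,\ \ G_1=\frac52\left(4\kappa bm^3\right)^{1/5}\ \ ,\ \ G_2=\frac83\left(\frac{243}{16}\,\omega_1^2\,\kappa b^2m^5\right)^{1/8},
\]
where $\omega_1\approx1.567$. Take an $M/M/1$ queue with unit arrival rate and unit mean service demand, and let $c(R)=R^2$ and $r>1$. Then $\rho=m=b=\kappa=1$, and the leading terms are as follows. The last column comes from Theorem \ref{thm:growing} below.
\begin{center}
\begin{tabular}{c|cccc}
$k$&$0$&$1$&$2$&$\infty$\\ \hline
\rule{0pt}{2.6ex}$\Delta_k(h)$&$2\,h^{1/2}$&$3.30\,h^{3/5}$&$4.19\,h^{5/8}$&$3.71\,h^{2/3}$
\end{tabular}
\end{center}
With one revision, the server starts when the workload is of order $h^{-1/5}$, at a rate which falls short of the input rate by order $h^{1/5}$. When the workload reaches order $h^{-2/5}$, the server moves to a rate which exceeds the input rate by order $h^{2/5}$. This single revision closes three fifths of the gap between the exponents $1/2$ and $2/3$. Consecutive exponents soon become close, so the table should not be read as an approximation for moderate $h$.

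\section{Optimization with a growing number of revisions}\label{sec:growing}
In this section $p=2$. Let $-a=-2.338\ldots$ be the largest zero of the Airy function ${\rm Ai}$. We redefine $D$ and put
\[
D=\left(\frac{4bm^2}h\right)^{1/3}\ \ ,\ \ g_*=ahD=a\,(4bm^2)^{1/3}h^{2/3}\,.
\]
Note that $hD=4bm^2/D^2$ and $\log D\sim\frac13\log(1/h)$.

\begin{theorem}\label{thm:growing}
Assume \eqref{eq:phi} with $p=2$, and $0<m<\infty$. Then $\Delta_\infty(h)\sim g_*$ as $h\downarrow0$. Moreover, for every choice of nonnegative integers $k=k(h)$:
\begin{enumerate}
\item[(i)] $\Delta_k(h)/\Delta_\infty(h)\to1$ if and only if $k/\log(1/h)\to\infty$.
\item[(ii)] $\Delta_k(h)/\Delta_\infty(h)\to\infty$ if and only if $k/\log(1/h)\to0$.
\end{enumerate}
\end{theorem}

The logarithm appears because raising the workload from zero to order $D$ costs order $\log D$ under any policy, while each stage earns only a bounded amount. We prove the lower and upper bounds in two lemmas. Both use the function $v(s)={\rm Ai}'(s-a)/{\rm Ai}(s-a)$, $s>0$. The Airy equation gives
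\begin{equation}\label{eq:riccati}
v'(s)+v(s)^2=s-a\,.
\end{equation}
The zero at $-a$ is simple, so $v(s)-1/s$ extends analytically to $s=0$. The standard expansion ${\rm Ai}'(z)/{\rm Ai}(z)=-\sqrt z-1/(4z)+O(z^{-5/2})$ and \eqref{eq:riccati} show that $v(s)\sim-\sqrt s$ and $v'(s)\sim-1/(2\sqrt s)$ as $s\to\infty$.

\begin{lemma}\label{lem:lower}
There is $B_*>0$ with the following property. For every $G\ge2$ and $0<\delta<1$ there are constants $C_G$, which does not depend on $\delta$, and $C_{G,\delta}$, such that for small $h$ each policy has a number $P_*\in[0,1]$ with
\begin{equation}\label{eq:low1}
\Gamma((1-\delta)g_*)\le P_*\left[C_{G,\delta}-B_*\log D\right].
\end{equation}
If the policy is a $k$-policy, for any $k\ge0$, then also
\begin{equation}\label{eq:low2}
\Gamma(Gg_*)\le P_*\left[C_{G,\delta}+C_G(k+2)-B_*\log D\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi=E(1+\xi)^{-2}$, $B_*=2b_0m\chi$ and $f_0(x)=B_*\log(1+x)$. Since $1+x+\xi\le(1+x)(1+\xi)$, for all $x\ge0$ and $\eps\in I$ we have
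\[
\LL_\eps f_0(x)-\varphi(\eps)\le\frac{B_*\eps}{1+x}-b_0\eps^2-\frac{m\chi B_*}{(1+x)^2}\le-\frac{b_0m^2\chi^2}{(1+x)^2}\,.
\]
As $g_*=4abm^2/D^2$, there is $z=z(G)>0$ such that for small $h$ the right side is at most $-Gg_*$ on $[0,zD]$. Let $\sigma=\inf\{t:W_t\ge zD\}\wedge T$ and $P_*=P(\sigma<T)$. For every $g\le Gg_*$, Dynkin's formula gives
\begin{equation}\label{eq:before}
E\int_0^\sigma[g-\varphi(\eps_t)-hW_t]\,\dd t\le-Ef_0(W_\sigma)\le-P_*B_*\log(zD)\,.
\end{equation}

Under a $k$-policy, $[\sigma,T)$ consists of at most $k+2$ stages, counting what may remain of the off period. Take $g=Gg_*$. A stage with $\eps>\bar\eps$ has a nonpositive gain for small $h$. By Lemma \ref{lem:stage}, any other stage gains at most $2g^3/(mh^2)=8bm(aG)^3\equiv C_G$. Together with \eqref{eq:before}, this proves \eqref{eq:low2}.

To prove \eqref{eq:low1}, choose $L$ such that $v<0$ and $|v'|\le\delta$ on $[L,\infty)$. Let $\psi$ be a smooth function with $0\le\psi'\le1$ which equals $s+\delta$ on $[0,L]$ and is constant on $[L+1,\infty)$. Then $\tilde v=v\circ\psi$ is smooth on $[0,\infty)$ and is eventually a negative constant. By \eqref{eq:riccati},
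\[
\tilde v'+\tilde v^2=\psi-a-(1-\psi')\,v'(\psi)\le s-a+2\delta\,.
\]
Let $f(x)=4bm\int_0^{x/D}\tilde v(s)\,\dd s$, and write $s=x/D$. Uniform continuity and boundedness of $\tilde v'$ give $mEf''(x+\xi)=hD[\tilde v'(s)+o(1)]$. Also $f'=O(1/D)$, and $\eps f'(x)-\varphi(\eps)$ can be positive only if $|\eps|\le|f'(x)|/b_0$. So \eqref{eq:phi} gives
\[
\eps f'(x)-\varphi(\eps)\le\frac{f'(x)^2}{4b}+o(D^{-2})=hD[\tilde v(s)^2+o(1)]\,.
\]
Since $a>2$, we conclude that for small $h$
\begin{equation}\label{eq:airy}
\LL_\eps f(x)-\varphi(\eps)-hx\le-(1-\delta)g_*\ \ ,\ \ \forall x\ge0,\ \eps\in I\,.
\end{equation}
With $g=(1-\delta)g_*$, the expected gain over $[\sigma,T)$ is therefore at most $Ef(W_\sigma)\le P_*\sup f$. The supremum is finite and does not depend on $h$. Adding \eqref{eq:before} proves \eqref{eq:low1}.
\end{proof}

\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $t<\infty$ such that $\Delta_k(h)\le(1+2\delta)g_*$ for small $h$ and all $k\ge t\log D$.
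\item[(b)] For every $t>0$ there is $G<\infty$ such that $\Delta_k(h)\le Gg_*$ for small $h$ and all $k\ge t\log D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The common scheme.} Let $N\ge1$ be a large constant, and stay off until $W\ge2N$. Each of the next $k$ stages is run according to its initial level $x$. If $x\le N$, use the rate zero until $W\ge2N$. If $x>N$, use a rule, specified below, under which the level does not fall below $x/2$. After these $k$ stages, use the drift $-2m/D$ until the store is empty. Thus $W\ge N/2$ on $[\tau_0,\tau_k]$.

Let $V(x)=x^{-1/2}$. For each of the two rules we shall find a function $U$ and constants $B,\Xi>0$, the constants not depending on $h$, with two properties. First, with $s=x/D$,
\begin{equation}\label{eq:U1}
\tfrac32bms^2-C\le U(x)-B\log^+(1/s)\le C(1+s^2)\,.
\end{equation}
Second, for every fixed $M\ge0$ and small $h$, a stage which starts at $x>N$ satisfies
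\begin{equation}\label{eq:U2}
\text{gain of the stage}\ \ge\ E(U+MV)(Y)-(U+MV)(x)+\Xi\,.
\end{equation}
For fixed $h$, both rules will also have $(ES+EY^2)/(1+x^2)$ bounded in $x$. Hence $ET<\infty$, and the expectations below are finite.

A stage which starts at $x\in[N/2,N]$ has bounded $ES$ and $EY^2$. Its gain is at least $-C$, and $EU(Y)-U(x)\le C$ by \eqref{eq:U1}. In addition, $V$ decreases by at least $N^{-1/2}-(2N)^{-1/2}$. We can therefore fix $M$ so that \eqref{eq:U2} holds for these stages too.

The off period has a bounded expected cost, and $E(U+MV)(W_{\tau_0})\le B\log D+C$. By \eqref{eq:drain} and \eqref{eq:U1}, the final stage, started at $x=sD$, gains at least $-bms^2-Cs\ge-U(x)-C$. Summing \eqref{eq:U2} over the $k$ stages in between gives
\begin{equation}\label{eq:sum}
\Gamma(g)\ge\Xi k-B\log D-C\,,
\end{equation}
where $C$ does not depend on $k$.

\medskip
\emph{The rule for (a).} Let $g=(1+2\delta)g_*$ and $\beta=1+\delta$. Choose $L\ge1$ so large that $-1\le\beta v'\le0$ on $[L,\infty)$ and $\bar w\equiv-\beta v(L)\ge\sqrt{L+3}$. Let $\varrho$ be a smooth function with $0\le\varrho'\le1$ which vanishes on $[0,L]$ and has $\varrho'=1$ on $[L+1,\infty)$. Define
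\[
u=\beta v-\varrho\ \ ,\ \ w(s)=\beta v(s\wedge L)\ \ ,\ \ U(x)=-4bm\int_1^{x/D}u(s)\,\dd s\,.
\]
Then \eqref{eq:U1} holds with $B=4bm\beta$.

Consider $Q(s)=-u'(s)-2w(s)u(s)+w(s)^2+s$. For $s\le L$, \eqref{eq:riccati} gives $Q(s)=\beta a-\delta[s+\beta v(s)^2]$. For $s>L$ we have $-u'\le2$ and $u(s)\le-\bar w-(s-L-1)^+$, so
\[
Q(s)\le2-\bar w^2-2\bar w(s-L-1)^++s\le L+3-\bar w^2\le0\,.
\]
Since $v(s)\sim1/s$ at zero, there is $\delta_0>0$ such that
\begin{equation}\label{eq:slack}
Q(s)\le(1+2\delta)a-3\delta_0(1+s^{-2})\ \ ,\ \ \forall s>0\,.
\end{equation}

From $x>N$, use the drift $\eps=2m\tilde w/D$, where $\tilde w=w(x/D)$, until the level leaves the interval $(x/(1+\delta_1),(1+\delta_1)x)$. Here $\delta_1\in(0,1/4]$ is chosen below. We have $|\eps|\le C/(x\wedge D)$. So, given $\delta_1$, for $N$ large and $h$ small we have $\eps\in I$ and $\varphi(\eps)\le(1+\delta_1)b\eps^2$.

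Let $y=sD$ be a point of the interval. The function $-u'(s)$ is the sum of the decreasing function $\beta/s^2$ and a bounded uniformly continuous function. Hence $mEU''(y+\xi)\le hD[-u'(s)+o(1)]$, and
\[
\LL_\eps U(y)+\varphi(\eps)+hy\le hD\left[-u'(s)-2\tilde wu(s)+(1+\delta_1)\tilde w^2+s+o(1)\right].
\]
For $s\ge2L$ we have $\tilde w=w(s)=-\bar w$. For $s<2L$ we have $|\tilde w-w(s)|\le C\delta_1/s$ and $|u(s)|+|w(s)|\le C/s$, with $C$ not depending on $\delta_1$. The bracket is therefore at most $Q(s)+C\delta_1(1+s^{-2})+o(1)$. Fix $\delta_1$ so that $C\delta_1\le\delta_0$.

Next, $V''$ is decreasing, so $\LL_\eps V(y)\le my^{-5/2}(3/4-s\tilde w)$. There is $s_0>0$ such that $s\tilde w\ge3/4$ whenever $s\le s_0$. For $s>s_0$ the bound is $O(D^{-5/2})=o(hD)$. With \eqref{eq:slack} we obtain, for fixed $M$ and small $h$,
\begin{equation}\label{eq:drift}
g-\varphi(\eps)-hy-\LL_\eps(U+MV)(y)\ge\delta_0hD(1+s^{-2})\ge\frac{\delta_0bm^2}{(x\wedge D)^2}\,.
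\end{equation}
On the other hand, Wald's second identity gives
\begin{equation}\label{eq:length}
\frac{\delta_1x}2\le E|Y-x|\le\sqrt{2mES}+|\eps|ES\,,
\end{equation}
and hence $ES\ge(x\wedge D)^2/C$. Dynkin's formula and \eqref{eq:drift} now give \eqref{eq:U2} with some $\Xi>0$ which does not depend on $M$.

It remains to check the moments for fixed $h$. If $x\ge LD$, then $\eps$ is a negative constant and $ES\le x/|\eps|$. If $x<LD$, then the stage ends as soon as $J$ increases by more than $2LD+r$ in a unit of time, so $ES$ is bounded. Finally, $EY^2\le8x^2+4mES$ by \eqref{eq:over}. Thus \eqref{eq:sum} holds, and (a) follows with $t=2B/\Xi$.

\medskip
\emph{The rule for (b).} Fix $\Lambda\ge16$ with $t\log\Lambda\ge4$, and fix $N\ge\max\{1,4m/\bar\eps\}$. From $x\in(N,D)$, use the drift $4m/x$ until the level leaves $(x/2,\Lambda x)$. From $x\ge D$, use the drift $-2m/D$ until the level is $x/2$. Let $g=Gg_*$ and
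\[
U(x)=B\log^+(D/x)+2bm(x/D)^2\ \ ,\ \ \Xi=\tfrac12B\log\Lambda\,,
\]
where $B$ and then $G$ will be taken large.

Suppose that $N<x<D$. Then $\Phi\ge4/x$, and \eqref{eq:stage} shows that the stage ends at $x/2$ with probability at most $e^{-2}<1/4$. Hence
\[
EV(Y)\le\left(\tfrac{\sqrt2}4+\tfrac14\right)V(x)\le V(x)\,.
\]
By \eqref{eq:stage} and \eqref{eq:over}, $(4m/x)ES\le\Lambda x+\sqrt{2mES}$. So $ES$ and $EY^2$ are $O(x^2)$. The expected cost $E\int_0^S[\varphi(\eps)+hW_t]\,\dd t$ plus the expected increase of the quadratic part of $U$ is then at most a constant $C_\Lambda$, which does not depend on $B$, $G$ or $M$.

If $x\le D/\Lambda$, the expected increase of $\log^+(D/\cdot)$ is at most $\frac14\log2-\frac34\log\Lambda\le-\frac23\log\Lambda$. So \eqref{eq:U2} holds once we fix $B$ with $B\log\Lambda\ge6C_\Lambda$. If $D/\Lambda<x<D$, the increase is at most $\log2$, and $ES\ge x^2/C$ as in \eqref{eq:length}. Then $gES\ge G/C$, so \eqref{eq:U2} holds for large $G$.

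Finally, suppose that $s=x/D\ge1$. Subtracting \eqref{eq:drain} at $x/2$ from \eqref{eq:drain} at $x$ shows that $gES=Gabms$ and that the expected cost is at most $\frac34bms^2+Cs$. The quadratic part of $U$ decreases by $\frac32bms^2$, the logarithmic part increases by at most $B\log2$, and $MV$ increases by $o(1)$. Again \eqref{eq:U2} holds for a large $G$ which does not depend on $M$.

For $k\ge t\log D$ we have $\Xi k\ge2B\log D$, so (b) follows from \eqref{eq:sum}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:growing}:}
By \eqref{eq:low1}, $\Delta_\infty(h)\ge(1-\delta)g_*$ for small $h$. Since $\Delta_\infty\le\Delta_k$, Lemma \ref{lem:upper}(a) gives both $\Delta_\infty(h)\sim g_*$ and the ``if'' part of (i).

For the converse, suppose that $k\le t\log D$ along a sequence $h\downarrow0$, for some $t>0$. Apply Lemma \ref{lem:lower} with $G=2$, and let $\vartheta=\min\{1,B_*/(2tC_2)\}$. The gain is affine in $g$. Averaging \eqref{eq:low1} and \eqref{eq:low2} with weights $1-\vartheta$ and $\vartheta$ shows that every $k$-policy satisfies
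\[
\Gamma\big([(1-\vartheta)(1-\delta)+2\vartheta]\,g_*\big)\le P_*\left[C_{2,\delta}+2C_2-\tfrac12B_*\log D\right]\le0
\]
for small $h$ in the sequence. As $\vartheta$ does not depend on $\delta$, the lower limit of $\Delta_k(h)/g_*$ along the sequence is at least $1+\vartheta$. This proves (i).

If $k=o(\log D)$, then \eqref{eq:low2} shows, for every $G\ge2$, that $\Delta_k(h)\ge Gg_*$ for small $h$. Otherwise $k\ge t\log D$ along a sequence, for some $t>0$, and by Lemma \ref{lem:upper}(b) the ratio is bounded along it. This proves (ii).\endpf

\begin{remark}\normalfont
Giving up regeneration does not improve the benchmark $g_*$. Take any progressively measurable rate in $[0,r]$ which keeps $W\ge0$ at all times. Applying \eqref{eq:airy} on $[0,t]$ bounds the expected cost up to time $t$ from below by $[c(\rho)+(1-\delta)g_*]t-C\,EW_t$. If the upper long-run average cost is finite, then $\liminf_{t\to\infty}EW_t/t=0$. That average is therefore at least $c(\rho)+(1-\delta)g_*$ for small $h$.
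\end{remark}

\begin{remark}\normalfont
When $k/\log(1/h)$ converges to a positive number, the proof shows that the ratio $\Delta_k(h)/\Delta_\infty(h)$ stays bounded away from one and from infinity. We have not determined whether it converges.
\end{remark}

\end{document}
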